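# Weighted Four-Point Conditions for the Symmetric TSP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Four cities can be matched in three ways, and a four-point condition for the symmetric travelling salesman problem (TSP) restricts the three resulting lengths $\mathcal A,\mathcal B,\mathcal C$. The known classification of these conditions covers direct comparisons such as $\mathcal A\le\mathcal B$. We ask what happens between the comparisons, for instance under $2\mathcal A\le\mathcal B+\mathcal C$. For every fixed conjunction, and every fixed disjunction, of inequalities $\alpha\mathcal A+\beta\mathcal B+\gamma\mathcal C\ge0$ with $\alpha+\beta+\gamma=0$, we decide whether the TSP is polynomially solvable or NP-hard. The numbering of the cities is assumed to be given. Two new solvable cases appear. The first, $\mathcal B\ge\min\{\mathcal A,\mathcal C\}$, contains both the Demidenko and the Relaxed Kalmanson matrices and is solved by the exponential neighborhood of twisted tours. The second covers every fixed inequality between the Van der Veen condition and the NP-hard Relaxed Supnick condition, except the latter itself. In contrast, every proper convex combination of the Demidenko and Van der Veen conditions gives an NP-hard problem.

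## 1 Introduction.

An instance of the symmetric TSP is a symmetric rational $n\times n$ matrix $(c_{ij})$. The task is to find a tour, that is, a cyclic permutation $\tau$ of the cities $1,\dots,n$, of minimum length $\sum_i c_{i\tau(i)}$. For cities $i<j<k<l$ put
$$\mathcal A=c_{ij}+c_{kl},\qquad \mathcal B=c_{ik}+c_{jl},\qquad \mathcal C=c_{il}+c_{jk}.$$
Many classical solvable cases (see the survey [3]) impose one relation among these sums on all quadruples of cities. Deineko, Klinz and Woeginger [5] began the systematic study of such *four-point conditions*, and they completed it together with Tiskin [4].

Three of the six possible comparisons make the TSP easy. Demidenko matrices ($\mathcal A\le\mathcal B$) and Van der Veen matrices ($\mathcal A\le\mathcal C$) have an optimal tour that is pyramidal, and it can be found in $O(n^2)$ time [9, 15]. For Relaxed Kalmanson matrices ($\mathcal B\ge\mathcal C$), it suffices to search a subset of the twisted permutations, which takes $O(n^4)$ time [5]. The three opposite comparisons give NP-hard problems [8, 14, 6]. The last of these to be settled was the Relaxed Supnick condition $\mathcal B\le\mathcal C$.

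The six comparisons belong to a continuous family. A *weighted four-point inequality* has the form
$$\alpha\mathcal A+\beta\mathcal B+\gamma\mathcal C\ge0,\qquad \alpha+\beta+\gamma=0,$$
with coefficients that are not all zero. The zero sum says that adding a constant to all distances does not affect the inequality. Up to scaling, these inequalities form a circle, and the three easy comparisons are consecutive among the six. Where on this circle does the TSP change from easy to hard? To our knowledge, this question has not been considered before.

One might expect a single easy arc through the three known cases. We show that there are two easy arcs, with NP-hard arcs between them. For example, $2\mathcal B\ge\mathcal A+\mathcal C$ and $2\mathcal C\ge\mathcal A+\mathcal B$ are polynomially solvable cases, while $2\mathcal A\le\mathcal B+\mathcal C$ is NP-hard. The classification extends to all conjunctions and to all disjunctions of weighted inequalities.

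A weighted inequality does not tell us which exchange of two edges is profitable, so the usual step-by-step tour improvement does not apply directly. Our proofs combine several exchanges instead.

**Outline of the paper.** Section 2 states the classification and derives it from the later results. Sections 3 and 4 treat the two new solvable cases. Section 5 contains the hardness proofs.

**Notations.** We write $[p,q]$ for the *interval* of cities $\{p,\dots,q\}$. A *cyclic interval* is an interval or the complement of one. A pair $(i,\tau(i))$ is an *arc* of $\tau$, or an *edge* if its direction is ignored. For $i<j<k<l$, the edges $(i,k)$ and $(j,l)$ are *crossing*, and the edges $(i,l)$ and $(j,k)$ are *nested*.

## 2 Weighted four-point conditions: classification.

To each quadruple of cities we assign the point
$$(X,Y)=(\mathcal B-\mathcal C,\ \mathcal B-\mathcal A).$$
For angles $\varphi\le\psi\le\varphi+360^\circ$, the *sector* $[\varphi,\psi]$ consists of the origin and all points with a polar angle in this closed range. For a fixed set $S$ in the plane, TSP$(S)$ denotes the TSP restricted to matrices all of whose quadruples have their point in $S$.

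A weighted inequality describes a half-plane $[\varphi,\varphi+180^\circ]$. A disjunction of finitely many such inequalities describes a sector. A conjunction describes a sector, a line, or the origin.

**Theorem 2.1.** *Let $S$ be a fixed sector. Then* TSP$(S)$ *is polynomially solvable if $S$ is contained in one of the following sectors:*

*(i) $[-90^\circ,180^\circ]$, that is, $\mathcal B\ge\min\{\mathcal A,\mathcal C\}$;*

*(ii) $[45^\circ,180^\circ+\arctan t]$ for some $t\ge1$, that is, $\mathcal C\ge\min\{\mathcal A,\ \frac1t\mathcal A+(1-\frac1t)\mathcal B\}$;*

*(iii) $[180^\circ,270^\circ]$, that is, $\mathcal B\le\min\{\mathcal A,\mathcal C\}$.*

*For every other sector,* TSP$(S)$ *is NP-hard.*

*Proof.* Cases (i) and (ii) are Corollaries 3.1 and 4.1. Case (iii) is the Kalmanson MaxTSP, for which an explicit list of at most $n/2$ tours contains an optimal one ([11], see also [5, Section 2.2]).

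Propositions 5.1, 5.2 and 5.3 show that for every $\varepsilon>0$ the TSP is NP-hard on each of the sectors
$$H_1=[270^\circ-\varepsilon,\,270^\circ+\varepsilon],\quad H_2=[45^\circ-\varepsilon,\,180^\circ+\varepsilon],\quad H_3=[180^\circ-\varepsilon,\,270^\circ].$$
Suppose that none of (i)–(iii) applies to $S$. We show that $S$ contains one of these sectors for small $\varepsilon$.

If the direction $270^\circ$ is interior to $S$, then $S\supseteq H_1$. Otherwise $S=[\varphi,\psi]$ with $-90^\circ\le\varphi\le\psi\le270^\circ$, and $\psi>180^\circ$ because (i) fails. If $\varphi<45^\circ$, then $S\supseteq H_2$. If $\varphi\ge45^\circ$, then $\psi=270^\circ$ because (ii) fails, and $\varphi<180^\circ$ because (iii) fails. Hence $S\supseteq H_3$. ∎

Table 1 lists the outcome for a single inequality.

| $\varphi$ | Inequality | Complexity | Source |
|---|---|---|---|
| $-90^\circ$ | $\mathcal B\ge\mathcal C$ | $O(n^4)$ | [5] |
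| $(-90^\circ,0^\circ)$ | $\mathcal B\ge\lambda\mathcal A+(1-\lambda)\mathcal C$ | $O(n^6)$ | Sec. 3 |
| $0^\circ$ | $\mathcal A\le\mathcal B$ | $O(n^2)$ | [9] |
| $(0^\circ,45^\circ)$ | $\mathcal A\le(1-\lambda)\mathcal B+\lambda\mathcal C$ | NP-hard | Sec. 5 |
| $45^\circ$ | $\mathcal A\le\mathcal C$ | $O(n^2)$ | [15] |
| $(45^\circ,90^\circ)$ | $\mathcal C\ge\lambda\mathcal A+(1-\lambda)\mathcal B$ | $n^{O(1/\lambda^2)}$ | Sec. 4 |
| $90^\circ$ | $\mathcal B\le\mathcal C$ | NP-hard | [6, 4] |
| $(90^\circ,180^\circ)$ | $\mathcal B\le\lambda\mathcal A+(1-\lambda)\mathcal C$ | NP-hard | Sec. 5 |
| $180^\circ$ to $225^\circ$ | $\mathcal A\ge\mathcal B$, $\mathcal A\ge\mathcal C$, or a convex combination | NP-hard | [8, 14, 5] |
| $(225^\circ,270^\circ)$ | $\mathcal C\le\lambda\mathcal A+(1-\lambda)\mathcal B$ | NP-hard | Sec. 5 |

Table 1: Classification of the half-planes $[\varphi,\varphi+180^\circ]$. Here $0<\lambda<1$ is fixed.

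The next statement settles the conjunctions that are not sectors.

**Proposition 2.1.** *If $S$ is contained in a line through the origin, then* TSP$(S)$ *is polynomially solvable.*

*Proof.* The line $X=0$ and the lines $Y=\lambda X$ with $\lambda\le0$ lie in sector (i). The lines with $\lambda\ge1$ lie in a sector (ii). So let $0<\lambda<1$. For any five cities $i<j<k<l<m$ we have the identities
$$X_{ijkm}=X_{ijkl}+X_{ijlm},\qquad X_{iklm}=X_{ijlm}+X_{jklm},$$
$$Y_{ijkl}=Y_{ijkm}+X_{jklm},\qquad Y_{jklm}=Y_{iklm}+X_{ijkl}.$$
Together with $Y=\lambda X$ they give $X_{ijkl}=X_{jklm}=-\lambda X_{ijlm}$. Thus if $X_{ijlm}=0$, then $X$ vanishes on all quadruples of these five cities.

Now take any six cities and call them $1,\dots,6$. From $X_{1234}=-\lambda X_{1245}=-\lambda X_{1246}$ we get $X_{1256}=0$. So $X$ vanishes within $\{1,2,3,5,6\}$ and within $\{1,2,4,5,6\}$. In particular $X_{1245}=X_{1246}=X_{1356}=X_{2356}=0$, which settles the other four sets of five cities. For $n\ge6$ we therefore have $X=Y=0$ throughout, and case (i) applies. ∎

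## 3 TSP with Weak Kalmanson Matrices.

Kalmanson's condition requires a crossing pair of edges to be the longest of the three pairings. We only require that it is not the unique shortest one. A symmetric matrix is a *weak Kalmanson* matrix if $\mathcal B\ge\min\{\mathcal A,\mathcal C\}$ holds for every quadruple. The minimum may be attained by $\mathcal A$ for some quadruples and by $\mathcal C$ for others.

A path through the cities of $[p,q]$ is *twisted* if $p=q$, or if it consists of twisted paths through $[p,m]$ and $[m+1,q]$, for some $m$, joined by one edge. A *twisted tour* is obtained by joining the ends of a twisted path through $[1,n]$. These are Aurenhammer's twisted sequences [1], which were studied as an exponential neighborhood in [7].

We first remove ties. For $i<j$, add $\delta(j-i)(n-j+i)$ to $c_{ij}$ and $c_{ji}$, where $\delta>0$. This increases $\mathcal B-\mathcal C$ by $2\delta(j-i)(l-k)$ and $\mathcal B-\mathcal A$ by $2\delta(k-j)(n-l+i)$. For small $\delta$, every optimal tour of the new matrix is optimal for the old one. In proving the existence of a structured optimal tour, we may thus assume that
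$$\mathcal B>\min\{\mathcal A,\mathcal C\}\quad\text{for every quadruple.}\tag{3.1}$$

**Proposition 3.1.** *Let $\tau$ be an optimal tour for a matrix satisfying (3.1). If two crossing edges are deleted from $\tau$, then each of the two remaining paths covers a cyclic interval.*

*Proof.* By (3.1), the two edges can be replaced by a strictly shorter pairing of their four ends. Since $\tau$ is optimal, the result is not a tour. So each of the two paths has been closed into a cycle, possibly a doubled edge.

Suppose that the two cycles do not cover cyclic intervals. Place the cities in order on a circle and draw the edges as chords. Then two cities of the first cycle alternate with two cities of the second. A path in the disc between the former two must meet a path between the latter two. Hence an edge of the first cycle crosses an edge of the second.

By (3.1), this pair can also be replaced by a strictly shorter pairing. Both alternative pairings merge the two cycles into one. We obtain a tour shorter than $\tau$, a contradiction. ∎

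**Proposition 3.2.** *Every weak Kalmanson matrix has an optimal tour that is twisted.*

*Proof.* Assume (3.1) and let $\tau$ be optimal. We show by induction on $q-p$ that every subpath $\pi$ of $\tau$ whose set of cities is an interval $[p,q]\subseteq[1,n-1]$ is twisted. The proposition follows by applying this to $\tau$ with city $n$ removed.

Let $p<q$. If $p$ or $q$ is an end of $\pi$, we split it off and use induction. Otherwise let $x$ be an end of $\pi$, so that $p<x<q$. The part of $\pi$ between $p$ and $q$ avoids $x$, so it contains an edge $(a,b)$ with $a<x<b$. This edge crosses the edge of $\tau$ that joins $x$ to a city outside $[p,q]$.

Deleting $(a,b)$ splits $\pi$ into two pieces, each containing exactly one of $p$ and $q$. By Proposition 3.1, the piece containing $x$ covers a cyclic interval. As it avoids city $n$, it covers an interval. The two pieces therefore cover $[p,m]$ and $[m+1,q]$ for some $m$, and both are twisted by induction. ∎

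It remains to search the neighborhood. Dynamic programs for this task are known [7, 2], and we include one only for completeness.

**Corollary 3.1.** *The TSP with a weak Kalmanson matrix can be solved in $O(n^6)$ time.*

*Proof.* Let $L[p,q;x,y]$ be the minimum length of a twisted path through $[p,q]$ with ends $x$ and $y$. It is symmetric in $x$ and $y$, with $L[p,p;p,p]=0$ and $L[p,q;x,x]=\infty$ for $p<q$. For $x<y$ the definition of twisted paths gives
$$
\begin{aligned}
V[p,m;x,v]&=\min_{p\le u\le m}\{L[p,m;x,u]+c_{uv}\},\\
L[p,q;x,y]&=\min_{x\le m<y}\ \min_{m<v\le q}\{V[p,m;x,v]+L[m+1,q;v,y]\}.
\end{aligned}
$$
There are $O(n^4)$ values, and each takes $O(n^2)$ time. The optimal length is $\min_{x<y}\{L[1,n;x,y]+c_{xy}\}$. ∎

The Demidenko and Relaxed Kalmanson cases need only special twisted tours. Every inequality strictly between these two cases needs the whole neighborhood.

**Proposition 3.3.** *Let $0<\lambda<1$. Every twisted tour $\tau$ is, up to reversal, the unique optimal tour for some matrix satisfying $\mathcal B\ge\lambda\mathcal A+(1-\lambda)\mathcal C$.*

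*Proof.* Let $\mathcal F$ be the family of intervals used in the recursive construction of $\tau$. Let $h_{uv}$ count the members of $\mathcal F$ that contain exactly one of $u$ and $v$. Every tour has at least two edges leaving each member other than $[1,n]$, and $\tau$ has exactly two. So $\tau$ is optimal for $(h_{uv})$.

Fix a quadruple. An interval containing exactly two of its cities contributes $(2,0)$ or $(0,2)$ to $(X,Y)$, and any other interval contributes $(0,0)$. A minimal member of $\mathcal F$ containing at least two of the four cities contains exactly two. Hence $\lambda Y+(1-\lambda)X\ge2\min\{\lambda,1-\lambda\}$ holds for $(h_{uv})$.

Take an integer $M\ge1/\min\{\lambda,1-\lambda\}$. Put $c_{uv}=Mh_{uv}$ on the edges of $\tau$ and $c_{uv}=Mh_{uv}+1$ elsewhere. The added ones make $\tau$ uniquely optimal. They change $\lambda Y+(1-\lambda)X$ by at most $2$, so this quantity stays nonnegative. ∎

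## 4 TSP with Weak Van der Veen Matrices.

Let $t\ge1$. A symmetric matrix is a *$t$-weak Van der Veen* matrix if it satisfies condition (ii) of Theorem 2.1. Equivalently, each quadruple satisfies $\mathcal C\ge\sigma\mathcal A+(1-\sigma)\mathcal B$ for some $\sigma$ with $1/t\le\sigma\le1$, which may depend on the quadruple.

For $t=1$ this is the Van der Veen condition. For $t>1$ pyramidal tours no longer suffice, as four cities with $(\mathcal A,\mathcal B,\mathcal C)=(1,0,1/t)$ show. We prove instead that some optimal tour leaves each interval $[1,m]$ only $O(t^2)$ times.

The matrix with entries $(j-i)^2$ has $\mathcal C>\mathcal B>\mathcal A$. After adding a small multiple of it, as in Section 3, we may assume that each quadruple satisfies
$$\mathcal C>\sigma\mathcal A+(1-\sigma)\mathcal B\quad\text{for some }\sigma\text{ with }1/t\le\sigma\le1.\tag{4.1}$$
This has two consequences:
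$$\mathcal C>\min\{\mathcal A,\mathcal B\},\qquad\text{and}\qquad \mathcal A-\mathcal B\le t(\mathcal C-\mathcal B)\ \text{ whenever }\mathcal C\ge\mathcal B.\tag{4.2}$$

The main step bounds the number of pairwise crossing arcs that admit no improving 2-opt move.

**Proposition 4.1.** *Assume (4.1). Let $x_0<\dots<x_N<y_0<\dots<y_N$ be cities such that*
$$c_{x_ax_b}+c_{y_ay_b}\ge c_{x_ay_a}+c_{x_by_b}\quad\text{for all }a<b.\tag{4.3}$$
*Then $N\le3t^2+3$.*

*Proof.* We may assume $N>3$. Write
$$P(a,b)=c_{x_ax_b},\qquad Q(a,b)=c_{y_ay_b},\qquad W(a,b)=c_{y_ax_b}.$$
Then (4.3) reads $P(a,b)+Q(a,b)\ge W(a,a)+W(b,b)$. For $a<b\le p<q$, the quadruple $x_p<x_q<y_a<y_b$ has
$$\mathcal A=P(p,q)+Q(a,b),\quad \mathcal B=W(a,p)+W(b,q),\quad \mathcal C=W(b,p)+W(a,q).\tag{4.4}$$
Let $U(a,b;p,q)$ denote its value of $\mathcal C-\mathcal B$.

Adding a constant to all distances at one city affects neither (4.1), nor (4.3), nor $U$. Given indices $r<s$, we can choose such constants, first at the $x$-cities and then at the $y$-cities, so that
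$$W(r,a)=W(a,s)=0\quad\text{for all }a.$$
We call this the *$(r,s)$-normalization*. In any such normalization, and for any $a<b<g$, the quadruples $x_a,x_b,x_g,y_r$ and $x_s,y_a,y_b,y_g$ give
$$P(b,g)\ge\min\{P(a,b),P(a,g)\},\tag{4.5}$$
$$Q(a,b)\ge\sigma Q(b,g)+(1-\sigma)Q(a,g)\quad\text{for some }\sigma\text{ with }1/t\le\sigma\le1.\tag{4.6}$$

*Step 1: $U(a,b;p,q)>0$ for all $a<b\le p<q$.*

We use the $(a,q)$-normalization, so that $\mathcal B=0$ and $\mathcal C=W(b,p)$ in (4.4). It suffices to prove $\mathcal A\ge\min\{\mathcal B,\mathcal C\}$. Indeed, (4.2) then gives $\mathcal C>\min\{\mathcal B,\mathcal C\}$, that is, $\mathcal C>\mathcal B$.

There is an index $g\in\{p,q\}$ with $g>b$ and $P(b,g)\le P(p,q)$. If $b=p$ we take $g=q$, and otherwise we apply (4.5) to $b<p<q$. Next we find $f<f'$ in $\{a,b,g\}$ with
$$P(f,f')\le P(b,g)\quad\text{and}\quad Q(f,f')\le Q(a,b).$$
If $P(a,b)\le P(b,g)$, the pair $(a,b)$ works. If $Q(b,g)\le Q(a,b)$, the pair $(b,g)$ works. If neither holds, then (4.5) and (4.6) show that $(a,g)$ works. Now (4.3) yields
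$$\mathcal A\ge P(f,f')+Q(f,f')\ge W(f,f)+W(f',f').$$

We have $W(a,a)=W(q,q)=0$. If $b=p$, the right-hand side is therefore $0=\mathcal B$ or $W(b,b)=\mathcal C$. This proves Step 1 whenever $b=p$. If $b<p$, the case just proved gives $W(b,b)=U(a,b;b,q)>0$ and $W(p,p)=U(a,p;p,q)>0$. Hence $\mathcal A\ge0=\mathcal B$, and Step 1 is complete.

*Step 2: for each $p$ with $3\le p<N$ there are $a<b$ in $\{0,1,2\}$ such that*
$$U(a,b;p,p+1)\ge U(a,b;3,N)/t^2.\tag{4.7}$$

We use the $(0,N)$-normalization. In it,
$$W(a',b)-W(a,b)=U(a,a';b,N)\quad\text{for }a<a'\le b<N,$$
$$W(a,b)-W(a,b')=U(0,a;b,b')\quad\text{for }0<a\le b<b'.$$
By Step 1, on the range $a\le b$ the function $W(a,b)$ is thus nondecreasing in $a$ and nonincreasing in $b$.

By (4.5), each $a\in\{0,1,2\}$ has an index $g\in\{p,p+1\}$ with $P(a,g)\le P(p,p+1)$. Two of these three indices, say $a<b$, have the same $g$. Consider (4.4) with $q=p+1$, and take $\sigma$ from (4.6). Using (4.3), we get
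$$
\begin{aligned}
\mathcal A&\ge\sigma\bigl(P(b,g)+Q(b,g)\bigr)+(1-\sigma)\bigl(P(a,g)+Q(a,g)\bigr)\\
&\ge\sigma W(b,b)+(1-\sigma)W(a,a)+W(g,g).
\end{aligned}
$$
Monotonicity gives $W(g,g)\ge W(b,p+1)$ and $W(a,a)\ge W(a,p)$, and also
$$W(b,b)\ge W(b,3)=W(a,3)+U(a,b;3,N)\ge W(a,p)+U(a,b;3,N).$$
Since $\mathcal B=W(a,p)+W(b,p+1)$, it follows that
$$\mathcal A-\mathcal B\ge\sigma\,U(a,b;3,N)\ge U(a,b;3,N)/t.$$
On the other hand, Step 1 and (4.2) give $\mathcal A-\mathcal B\le t\,U(a,b;p,p+1)$. This proves (4.7).

*Step 3: counting.* For fixed $a$ and $b$ we have the telescoping sum
$$U(a,b;3,N)=\sum_{p=3}^{N-1}U(a,b;p,p+1),$$
whose terms are positive. So each of the three pairs $(a,b)$ satisfies (4.7) for at most $t^2$ values of $p$. Hence $N-3\le3t^2$. ∎

**Proposition 4.2.** *Every $t$-weak Van der Veen matrix has an optimal tour in which, for each $m<n$, at most $9t^2+12$ arcs lead from $[1,m]$ to $[m+1,n]$.*

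*Proof.* Assume (4.1). Let $\tau$ be optimal, and consider its arcs from $[1,m]$ to $[m+1,n]$. Replacing two such arcs $(x,y)$ and $(x',y')$ by the edges $(x,x')$ and $(y,y')$ is a 2-opt move and gives a tour. Therefore
$$c_{xx'}+c_{yy'}\ge c_{xy}+c_{x'y'}.\tag{4.8}$$
By Proposition 4.1, at most $3t^2+4$ of the arcs are pairwise crossing.

For two nested arcs, (4.8) says that $\mathcal A\ge\mathcal C$, and then (4.2) gives $\mathcal B<\mathcal C$. So exchanging the heads of two nested arcs strictly reduces their total length.

Suppose that four arcs are pairwise nested, and name them $e_1,e_2,e_3,e_4$ in their order along $\tau$. Exchanging the heads of $e_1$ and $e_3$ splits $\tau$ into two cycles, one containing $e_2$ and the other containing $e_4$. Exchanging the heads of $e_2$ and $e_4$ merges these cycles. This is the familiar double-bridge move, and it gives a tour shorter than $\tau$. Hence at most three arcs are pairwise nested.

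Sort the arcs by their tails. The sequence of heads has no increasing subsequence longer than $3t^2+4$ and no decreasing subsequence longer than $3$. By the Erdős–Szekeres theorem [10], its length is at most the product $3(3t^2+4)$. ∎

The algorithm builds a tour from *fragments*, as in [5, Section 5] (see also [12]).

**Corollary 4.1.** *For fixed $t\ge1$, the TSP with a $t$-weak Van der Veen matrix can be solved in $n^{O(t^2)}$ time.*

*Proof.* Let $w=\lfloor9t^2+12\rfloor$. For $m<n$, the restriction of a tour to $[1,m]$ consists of disjoint paths, possibly single cities, with one path for each arc leaving $[1,m]$. By Proposition 4.2, we need only consider systems of at most $w$ paths.

The possible completions of such a system depend only on the pairs of ends of its paths. There are at most $(n^2+1)^w$ choices for these pairs, and for each choice we store a shortest system. The next city either forms a new path, or extends a path at one end, or joins ends of two different paths. City $n$ must close a single path into a tour. Running through $m=1,\dots,n$ gives the stated time. ∎

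## 5 NP-hard Cases.

A *grid graph* is a finite induced subgraph of the square lattice $\mathbb Z^2$. Deciding whether a grid graph of maximum degree three has a Hamiltonian cycle is NP-complete [13]. Throughout this section, $G$ is such a graph. We may assume that $G$ is connected, has minimum degree at least two, and has two color classes of equal size. All matrices constructed below have nonnegative integer entries with polynomially many bits.

For sufficiently small $\eta$, the conditions in the next three propositions describe sectors contained in $H_1$, $H_2$ and $H_3$, respectively.

The first reduction forces the tour to alternate between two halves of the cities. Reductions from bipartite graphs were used for the unweighted conditions in [8, 14].

**Proposition 5.1.** *For each fixed $\eta>0$, the TSP is NP-hard on matrices satisfying $|\mathcal B-\mathcal C|\le\eta(\mathcal A-\mathcal B)$.*

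*Proof.* Number one color class of $G$ by $1,\dots,n/2$ and the other by $n/2+1,\dots,n$. Take an integer $M\ge1+1/\eta$. Put $c_{ij}=M(n-|i-j|)$ for the edges of $G$, and $c_{ij}=M(n-|i-j|)+1$ for all other pairs. Then $\mathcal A-\mathcal B\ge2M-2$ and $|\mathcal B-\mathcal C|\le2$, so the condition holds.

A tour has at most $2\min\{m,n-m\}$ edges between $[1,m]$ and $[m+1,n]$. Summing over $m$ gives $\sum_i|i-\tau(i)|\le n^2/2$, with equality for every tour that alternates between the color classes. Hence a tour of length at most $Mn^2/2$ exists if and only if $G$ is Hamiltonian. ∎

The second reduction separates the Demidenko case from the Van der Veen case.

**Proposition 5.2.** *For each fixed $\eta$ with $0<\eta\le1/2$, the TSP is NP-hard on matrices satisfying $\mathcal A\le(1-\lambda)\mathcal B+\lambda\mathcal C$ for all $\lambda$ with $\eta\le\lambda\le1-\eta$.*

*Proof.* The lexicographically largest vertex $r$ of $G$ has degree two. Order the vertices by nonincreasing distance from $r$ in $G$. Then every vertex except $r$ has a later neighbor.

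Replace each vertex of degree $d\in\{2,3\}$ by a clique of $d$ cities, called a *block*, in which each city inherits one edge of the vertex. Call the new graph $G'$. A Hamiltonian cycle of $G'$ uses exactly two of the edges leaving each block, and a block can be traversed between any two of its cities. So $G'$ is Hamiltonian if and only if $G$ is.

Number the $n$ cities block by block in the chosen order. In a block of size three, put last a city whose inherited edge leads to a later block. Then *each city $l$ has at most one neighbor in $[1,l-2]$*. For the first or second city of a block, only the inherited edge can lead there. For the third city, only the edge to the first city does.

Take an integer $K\ge2/\eta$. For $i<l$, put $c_{il}=0$ if $(i,l)$ is an edge of $G'$, and $c_{il}=K^{nl-i}$ otherwise. The tours of length zero are the Hamiltonian cycles of $G'$.

Let $i<j<k<l$. At least one of $(i,l)$ and $(j,l)$ is not an edge, so $\max\{\mathcal B,\mathcal C\}\ge K^{nl-j}$. Both $c_{ij}$ and $c_{kl}$ are at most $K^{nl-j-1}$. Therefore
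$$\mathcal A\le\tfrac2K\max\{\mathcal B,\mathcal C\}\le\eta\max\{\mathcal B,\mathcal C\}\le(1-\lambda)\mathcal B+\lambda\mathcal C.\qquad∎$$

The third reduction strengthens the theorem of Deineko and Tiskin [6] that the Relaxed Supnick TSP is NP-hard. To our recollection, the idea of using grid graphs for that case is also theirs.

**Proposition 5.3.** *For each fixed $\eta>0$, the TSP is NP-hard on matrices satisfying $\mathcal B<\mathcal C$ and $\mathcal B-\mathcal A\le\eta(\mathcal C-\mathcal B)$.*

*Proof.* Number the vertices $(u,v)$ of $G$ by increasing level $u+v$, and within a level by increasing $u$. Then no two edges are nested. Indeed, suppose that $(i,l)$ and $(j,k)$ are edges with $i<j<k<l$. Edges join consecutive levels, so $i$ and $j$ share a level, and so do $k$ and $l$. The first coordinates then satisfy $u_i<u_j\le u_k<u_l$, which is impossible for an edge $(i,l)$.

Call a pair $i<l$ *wide* if $G$ has an edge $(j,k)$ with $i<j<k<l$. As just shown, no edge is wide. Take an integer $K\ge2+2/\eta$, and for $i<l$ put
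$$
c_{il}=\begin{cases}
0&\text{if }(i,l)\text{ is an edge of }G,\\
K^{\,n+(l-i)}&\text{if }(i,l)\text{ is wide},\\
K^{\,n-(l-i)}&\text{otherwise.}
\end{cases}
$$
The tours of length zero are the Hamiltonian cycles of $G$.

Let $i<j<k<l$. If $(i,l)$ is wide, then $c_{il}$ is positive and at least $K\max\{c_{ik},c_{jl}\}$. Otherwise $(j,k)$ is not an edge, and none of $(j,k)$, $(i,k)$, $(j,l)$ is wide. Then $c_{jk}$ is positive and at least $K\max\{c_{ik},c_{jl}\}$. In both cases $\mathcal C>0$ and $\mathcal C\ge(1+1/\eta)\mathcal B$. Hence $\mathcal B<\mathcal C$ and $\mathcal B-\mathcal A\le\mathcal B\le\eta(\mathcal C-\mathcal B)$. ∎

Any matrix with $\mathcal B<\mathcal C$ throughout is $t$-weak Van der Veen for some $t$. So unless P = NP, the dependence on $t$ cannot be removed from Corollary 4.1.

## 6 Conclusions

We have determined the complexity of the symmetric TSP for every fixed conjunction and every fixed disjunction of weighted four-point inequalities. Unless P = NP, each solvable sector lies within the weak Kalmanson condition, a weak Van der Veen condition, or the Kalmanson MaxTSP condition. The first of these gives the twisted tours a four-point condition under which they contain an optimal tour and none of them can be omitted.

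Several questions remain open. We have not classified conditions whose allowed directions form a disconnected set, such as "$\mathcal A$ is the median of the three sums". Propositions 5.2 and 5.3 use exponentially large entries, so they do not establish strong NP-hardness. Finally, we do not know whether the weak Kalmanson TSP can be solved as fast as its Relaxed Kalmanson subcase, or whether the $t$-weak Van der Veen TSP can be solved in $f(t)\,n^{O(1)}$ time.
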